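# On the Limits of Kerker Preconditioning in the Discretized Kohn–Sham Density Functional Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the local convergence results of Liu, Wen, Wang, Ulbrich and Yuan for approximate Newton methods can be extended. Their second method is Kerker mixing. We prove that it converges locally for every Kerker parameter $t>0$, with a suitable step size, if the gap $\delta$ exceeds the norm $\theta$ of the exchange-correlation kernel. This constant is optimal. For any $c<1$ and $t_0>0$, there is a nondegenerate local minimizer with $\delta>c\theta$ that attracts the plain self-consistent field iteration, but is unstable under Kerker mixing for all step sizes and all $t\ge t_0$.

Our main result is a lower bound that survives acceleration. For any $t_0>0$, we construct a layered crystal on an $N\times N\times N$ grid, with Dirac exchange and Fermi–Dirac occupations, that has a uniformly stable local minimizer. For each $t\ge t_0$, the preconditioned Jacobian is well conditioned uniformly in $N$, yet its bands surround the origin. On the linearized equation, Kerker-preconditioned Anderson, Pulay and Broyden mixing then need $\Omega(N)$ iterations in the worst case to reduce the error by a factor of three. A corresponding bound holds near the solution of the nonlinear equation if the mixing coefficients are bounded. Both examples use tuned parameters.

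## 1 Introduction

We use the discretized Kohn–Sham (KS) model of [1]. Let $L\in\mathbb R^{n\times n}$ be a discretization of the negative Laplacian, let $K=L^\dagger$, and let $V_{ion}$ be diagonal. A potential $V\in\mathbb R^n$ defines the Hamiltonian
$$H(V)=\tfrac12L+V_{ion}+\mathrm{Diag}(V).$$
At zero temperature, the density $F(V)$ is the diagonal of the projector onto the $p$ lowest eigenvectors of $H(V)$. At inverse temperature $\beta$, it is the diagonal of $f(H(V)-\mu)$, where $f(x)=1/(1+e^{\beta x})$ and $\mu$ makes the trace equal to $p$. The KS equation is
$$V=\mathcal V(F(V)),\qquad \mathcal V(\rho)=K\rho+v_{xc}(\rho).\tag{1.1}$$
All our examples use the Dirac exchange of [1], namely $v_{xc}(\rho)=-\gamma\rho^{1/3}$ with $\gamma=2(3/\pi)^{1/3}$.

Let $V^*$ solve (1.1), with $v_{xc}$ smooth near $\rho^*=F(V^*)$. We write
$$B=\partial v_{xc}(\rho^*),\qquad \theta=\|B\|,\qquad J=K+B,\qquad S=-\partial F(V^*).$$
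Norms are Euclidean or spectral. At zero temperature, $\delta>0$ denotes the gap between the $p$th and $(p+1)$st eigenvalues of $H(V^*)$. At positive temperature we put $\delta=4/\beta$.

The two approximate Newton methods of [1], with their parameter $\tau$ fixed at $-t$, are
$$V^{i+1}=V^i-\alpha D^{-1}\big(V^i-\mathcal V(F(V^i))\big),\qquad D=I+tE,\qquad \alpha>0.\tag{1.2}$$
Method I takes $E=J$, evaluated at the current density. Method II takes $E=K$. This is Kerker's preconditioner [2], the constant-coefficient case of the elliptic preconditioner [3]. The choice $t=0$ is simple mixing, and $t=0$, $\alpha=1$ is the plain self-consistent field (SCF) iteration. At $V^*$, the iteration map has derivative $I-\alpha M$, where
$$M=D^{-1}(I+JS).$$

At zero temperature, Liu et al. [1] give the local convergence condition $\delta>-\lambda_{\min}(J)$ for simple mixing and for Method I. For Method II they require $\delta>\theta$ and $t\|K\|<(\delta-\theta)/\theta$. For simple mixing, the size of the gap is now known to be irrelevant: a small step converges at every nondegenerate local minimizer that has a positive gap [5]; see also [4].

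For Kerker mixing without exchange and correlation, Levitt [6] proved local convergence in an infinite crystal at positive temperature. His Remark 1.7 proposes studying the KS model at a nondegenerate minimizer. In practice, the performance of Anderson acceleration is usually estimated from a condition number [7, 8]. Slow convergence is attributed to charge sloshing, localized states or small eigenvalues of $I+JS$.

It is therefore natural to expect that stability alone suffices for Kerker mixing, and that it gives a size-independent rate in a periodic metal. We show that both expectations are false in the discretized model.

(i) The condition $\delta>\theta$ is sufficient for every $t>0$, with a step size that does not involve $\|K\|$.

(ii) At zero temperature, the gap conditions of both methods are optimal, even among nondegenerate local minimizers. The example covers all $t$ above any prescribed $t_0>0$.

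(iii) For every $t_0>0$, there is a stable crystal at positive temperature on which no Krylov-type acceleration of Kerker mixing with $t\ge t_0$ has a size-independent rate. The worst-case iteration count for the linearized equation is $\Omega(N)$ on $N^3$ points. This order is already attained without a preconditioner.

A cutoff $t_0$ is unavoidable, because for a fixed stable problem a sufficiently small $t$ behaves like simple mixing.

That a spectrum surrounding the origin obstructs Krylov methods is classical [10]. The link between Anderson acceleration and GMRES is made precise in [9]. What is new here is that this obstruction occurs at a stable KS solution, where $I+JS$ has positive spectrum and $D$ is positive definite.

Section 2 contains the sufficient condition and an instability criterion. Section 3 proves that the gap conditions are optimal. The crystal is built in Section 4, and the iteration lower bound is derived in Section 5.

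## 2 Local Analysis of the Approximate Newton Methods

### 2.1 The Jacobian and Stable Solutions

Let $(\lambda_a,\psi_a)$ be real orthonormal eigenpairs of $H(V^*)$, and let $\circ$ denote the entrywise product. Define
$$S_0=\sum_{a,b}\omega_{ab}\,(\psi_a\circ\psi_b)(\psi_a\circ\psi_b)^T.\tag{2.1}$$
At zero temperature, $\omega_{ab}=1/|\lambda_a-\lambda_b|$ if exactly one of the two levels is occupied, and $\omega_{ab}=0$ otherwise. In this case $S=S_0$.

At positive temperature, $\omega_{ab}=\omega(\lambda_a-\mu,\lambda_b-\mu)$, where
$$\omega(x,y)=-\int_0^1f'\big(x+u(y-x)\big)\,du\in(0,\beta/4].$$
The variation of $\mu$ then gives
$$S=S_0-\frac{S_0ee^TS_0}{e^TS_0e},\tag{2.2}$$
where $e$ is the all-ones vector. These formulas are standard [1, 7]. Since $z^TS_0z=\sum_{a,b}\omega_{ab}(\psi_a^T\mathrm{Diag}(z)\psi_b)^2$, both cases satisfy
$$0\preceq S\preceq I/\delta.\tag{2.3}$$
The eigenvalues of $JS$ are those of $S^{1/2}JS^{1/2}$, so they are real.

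**Definition 2.1.** The solution $V^*$ is *stable* if all eigenvalues of $I+JS$ are positive.

Stability is the second-order sufficient condition for a local minimum of the energy, or of the free energy, over density matrices. Indeed, the Hessian is
$$\sum_{a,b}Y_{ab}^2/\omega_{ab}+\mathrm{diag}(Y)^TJ\,\mathrm{diag}(Y).$$
Here $Y$ is symmetric and traceless, and its entries $Y_{ab}=\psi_a^TY\psi_b$ vanish whenever $\omega_{ab}=0$. Write this form as $\Omega+\mathcal A^*J\mathcal A$, with $\mathcal AY=\mathrm{diag}(Y)$. Then $S=\mathcal A\Omega^{-1}\mathcal A^*$, so the Hessian is positive definite exactly when $V^*$ is stable.

### 2.2 A Sufficient Condition

The following proof adapts the idea behind the circle criterion of control theory. We write $\varrho$ for the spectral radius.

**Theorem 2.2.** Let $t>0$, and assume one of the following.

1. $E=K$, $\delta>\theta$, and $\alpha_0=\min\{1,\,2t(\delta-\theta)\}$.
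2. $E=J$, $\delta>\theta_J:=\max\{0,-\lambda_{\min}(J)\}$, $t\theta_J<1$, and $\alpha_0=\min\{1-t\theta_J,\,2t\delta\}$.

Then $M$ is invertible, and (1.2) converges locally for $0<\alpha\le\alpha_0$. Moreover,
$$\varrho(I-\alpha M)^2\le1-\alpha(\alpha_0-\alpha)\|M^{-1}\|^{-2}.\tag{2.4}$$

*Proof.* Let $Mz=\lambda z$ with $z\ne0$. Suppose that $\lambda=0$ or $\mathrm{Re}(1/\lambda)\le\alpha_0/2$.

Every eigenvalue $d$ of $D$ is at least $\alpha_0$. Hence the normal matrix $G=(I-\lambda D)^{-1}$ exists, and its eigenvalues $g=1/(1-\lambda d)$ satisfy
$$|g|\le1,\qquad -\mathrm{Re}\,g\le\frac{\alpha_0}{2d-\alpha_0}.$$
For $\lambda\ne0$, these bounds follow from $g=\nu/(\nu-d)=1-d/(d-\nu)$ with $\nu=1/\lambda$.

Put $y=Sz$. The eigenvalue equation gives $z=-GJy$, so $y\ne0$. By (2.3),
$$\delta\|y\|^2\le y^*z=-\mathrm{Re}\,y^*GJy.\tag{2.5}$$
For every eigenvalue $k\ge0$ of $E$, the corresponding $g$ satisfies
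$$-k\,\mathrm{Re}\,g\le\frac{\alpha_0k}{2+2tk-\alpha_0}<\frac{\alpha_0}{2t}.$$
In case 1, the right side of (2.5) is therefore less than $(\alpha_0/(2t)+\theta)\|y\|^2\le\delta\|y\|^2$. In case 2, each negative eigenvalue of $J$ contributes a factor of at most $\theta_J<\delta$, and each other eigenvalue a factor less than $\alpha_0/(2t)\le\delta$. Both cases contradict (2.5).

Thus $\lambda\ne0$ and $\mathrm{Re}(1/\lambda)>\alpha_0/2$. The conclusions follow from
$$|1-\alpha\lambda|^2=1-\alpha|\lambda|^2\big(2\,\mathrm{Re}(1/\lambda)-\alpha\big).\qquad∎$$

In particular, if $\delta-\theta$ is bounded below by a positive constant, a size-independent bound on $\|M^{-1}\|$ gives Kerker mixing a size-independent asymptotic rate.

### 2.3 A Criterion for Instability

**Lemma 2.3.** Let $V^*$ be stable and $D$ invertible. Let $\mathcal W$ be a subspace invariant under $E$, $J$ and $S$. Suppose that $0<\zeta<t$, $I+\zeta E\succ0$, and
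$$\det\nolimits_{\mathcal W}\Big(I+(1-\zeta/t)(I+\zeta E)^{-1}JS\Big)<0.\tag{2.6}$$
Then $M$ has a negative eigenvalue on $\mathcal W$, and $V^*$ is an unstable fixed point of (1.2) for every $\alpha>0$.

*Proof.* For $r=\zeta/(t-\zeta)$, we have
$$I+JS+rD=(1+r)(I+\zeta E)+JS.$$
By (2.6), this matrix has negative determinant on $\mathcal W$. By stability, $I+JS$ has positive determinant there. So $I+JS+r'D$ is singular on $\mathcal W$ for some $r'\in(0,r)$. Then $-r'$ is an eigenvalue of $M$, and $I-\alpha M$ has the eigenvalue $1+\alpha r'>1$. ∎

The factor $(I+\zeta K)^{-1}$ in (2.6) can weaken the Hartree repulsion more than it weakens the exchange attraction. Both examples exploit this.

## 3 Optimality of the Gap Conditions

Throughout the rest of the paper, $\theta_0=2^{2/3}\gamma/3$. This is the magnitude of the Dirac kernel at density $1/2$.

**Theorem 3.1.** Let $0<c<1$ and $t_0>0$. There is a zero-temperature problem on a periodic one-dimensional grid, with the three-point Laplacian and Dirac exchange, that has a solution $V^*$ with the following properties.

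1. $\delta>c\theta\ge-c\lambda_{\min}(J)$.
2. $\varrho(JS)<1$. Hence $V^*$ is stable, and the plain SCF iteration converges locally to it.
3. For both methods, every $t\ge t_0$ for which $D$ is invertible, and every $\alpha>0$, the fixed point $V^*$ of (1.2) is unstable.

*Proof.* **The Hamiltonian.** Let $n\ge8$ be even and $p=n-1$. Let $A$ be the adjacency matrix of the cycle $\mathbb Z_n$, and put $L=w(2I-A)$. For parameters $0<d\le\theta_0<w/2$ and $\Lambda>0$, define
$$u_{\pm1}=0,\qquad u_0=\frac{w^2}{2d}-d,\qquad u_j=\Lambda\ \text{ otherwise}.$$
Set $H^*=-\frac w2A-\mathrm{Diag}(u)$. Conjugation by $\mathrm{Diag}((-1)^j)$ turns $-H^*$ into $h=-\frac w2A+\mathrm{Diag}(u)$. Let $(\eta_b,x_b)$ be the eigenpairs of $h$ in increasing order. Filling the $p$ lowest levels of $H^*$ gives
$$\rho^*=e-x_1\circ x_1,\qquad \delta=\eta_2-\eta_1,\qquad S=2\sum_{b\ge2}\frac{(x_1\circ x_b)(x_1\circ x_b)^T}{\eta_b-\eta_1}.$$
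Put $V^*=\mathcal V(\rho^*)$ and $V_{ion}=H^*-L/2-\mathrm{Diag}(V^*)$. Then $V_{ion}$ is diagonal and $V^*$ solves (1.1). The matrices $K$, $B$ and $S$ commute with the reflection $j\mapsto-j$.

**The limit $\Lambda\to\infty$.** The three lowest eigenpairs of $h$ converge to those of its block on $\{-1,0,1\}$, and the other eigenvalues diverge. The block has eigenvalues $-d$, $0$ and $w^2/(2d)$. Its first two eigenvectors are
$$a\,(1,\,2d/w,\,1),\qquad y=(-1,0,1)/\sqrt2,\qquad\text{where } a^2=(2+4d^2/w^2)^{-1}.$$
In the limit we therefore have
$$\delta=d,\qquad \theta=\tfrac\gamma3(1-a^2)^{-2/3}\in[\gamma/3,\theta_0],\qquad By=-\theta y,$$
$$S=s\,yy^T+S',\qquad 1/s=d\,(1+2d^2/w^2).$$
The matrix $S'$ has rank one and norm at most $4d/w^2$. Its range is spanned by an even vector $v$ that has zero sum and is supported on $\{-1,0,1\}$. Thomson's principle, with the current routed through the two bonds joining these sites, gives $v^TKv\le\|v\|^2/w$. Hence
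$$|\mathrm{tr}(JS')|\le4\theta_0(\theta_0+1/w)/w^2.\tag{3.1}$$

The effective resistance between the sites $\pm1$ gives $\bar k:=y^TKy=(1-2/n)/w$. By reflection symmetry, the only possibly nonzero eigenvalues of $JS$ are $\mathrm{tr}(JS')$ and $s(\bar k-\theta)$.

**Choice of $w$.** The function $m(d)=1/s+\bar k-\theta$ is continuous and strictly increasing. For $w>1/\theta_0$, it has a zero $d_0\in(0,\theta_0)$. At this zero,
$$\theta-d_0=\bar k+2d_0^3/w^2\le1/w+2\theta_0^3/w^2.$$
Fix $w$ so large that, for every $n$, we have $d_0>c\theta$ and the right side of (3.1) is less than $1/2$.

**Choice of $n$.** For $E\in\{K,J\}$, define
$$\Phi_E(\zeta)=1+s(1-\zeta/t_0)\,y^T(I+\zeta E)^{-1}Jy.$$
At $d=d_0$ we have $s\ge1/\theta_0$, and
$$\Phi_E(0)=0,\qquad \Phi_E'(0)=1/t_0-s\,y^TEJy,\qquad y^TEJy\ge\|Ky\|^2-2\theta_0/w.$$
The vector $Ky$ is odd. It equals $\bar k/\sqrt2$ at $j=1$ and decreases linearly to zero at $j=n/2$. Thus $\|Ky\|^2\to\infty$ as $n\to\infty$.

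Fix $n$ so that $\Phi_E'(0)<0$ for both choices of $E$. Then fix a small $\zeta\in(0,t_0)$ such that $I+\zeta J\succ0$ and $\Phi_E(\zeta)<0$ for both choices.

**Choice of $d$ and $\Lambda$.** Take $d$ slightly larger than $d_0$. The inequalities $d>c\theta$, $I+\zeta J\succ0$ and $\Phi_E(\zeta)<0$ persist. Moreover, $s(\bar k-\theta)=s\,m(d)-1$ now lies in $(-1,0)$, so $\varrho(JS)<1$.

Let $\mathcal W$ be the space of odd vectors. For every $t\ge t_0$, the determinant in (2.6) equals
$$1+s(1-\zeta/t)\,y^T(I+\zeta E)^{-1}Jy\le\Phi_E(\zeta)<0.$$
All these strict inequalities persist for a large finite $\Lambda$. They do so uniformly in $t$, since $1-\zeta/t$ stays in a bounded interval. Lemma 2.3 gives assertion 3. Finally, $J\succeq B$ implies $\theta\ge-\lambda_{\min}(J)$. ∎

**Remark 3.2.** In [1], $\theta$ bounds the exchange-correlation Hessian at all densities. To meet that assumption, continue the Dirac energy density by its quadratic Taylor polynomial below $\min_j\rho^*_j$. This changes neither $V^*$ nor $M$.

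## 4 A Stable Crystal Whose Bands Surround the Origin

### 4.1 The Main Result

Let $N$ be divisible by 12, and let $A$ be the adjacency matrix of the grid $\mathbb Z_N^3$. Let $\Pi$ be the coordinate projector onto the planes $x_3\equiv0\pmod3$. We consider
$$L=w(6I-A),\qquad V_{ion}=-\Lambda_0(I-\Pi),\qquad p=\tfrac56N^3,\tag{4.1}$$
with Dirac exchange and inverse temperature $\beta$. From now on $E=K$.

**Theorem 4.1.** For every $t_0>0$ there exist $w$, $\beta$, $\Lambda_0$ and $N_0$ with the following property. For each $N\ge N_0$ divisible by 12, problem (4.1) has a solution $V^*$ such that, for every $t\ge t_0$:

1. All eigenvalues of $I+JS$ are at least $1/2$.
2. $\|M\|\le C$ and $\|M^{-1}\|\le C$.
3. $M$ has a negative eigenvalue, so Kerker mixing is unstable for every $\alpha>0$.
4. There is a real unit vector $z$ such that
$$\|P(M)z\|\ge\tfrac13$$
for every polynomial $P$ with $P(0)=1$ and $\deg P\le\kappa N$.

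The positive constants $C$ and $\kappa$ may depend on $t_0$ and $t$, but not on $N$.

This section proves assertions 1–3 and the facts about the bands that are needed for assertion 4. The parameters are chosen in the order $w$, $\beta$, $N_0$, $\Lambda_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $\Lambda_0\to\infty$, uniformly in $N$ and in all real momenta.

### 4.2 The Solution and Its Bloch Decomposition

Write $x_3=3j+r$ with $r\in\{-1,0,1\}$. The momentum grid $\mathcal B_N$ consists of the $k$ modulo $2\pi$ with $k_1,k_2\in(2\pi/N)\mathbb Z$ and $k_3\in(6\pi/N)\mathbb Z$. A periodic operator acts on the vectors $e^{i(k_1x_1+k_2x_2+k_3j)}v_r$ through a $3\times3$ block.

The block of $\Pi$ is $e_0e_0^T$, which we also denote by $\Pi$. The block of $L$ is
$$L(k)=w\big(g(k)I-A_3(k_3)\big),\qquad A_3(k_3)=\begin{pmatrix}0&1&e^{-ik_3}\\1&0&1\\e^{ik_3}&1&0\end{pmatrix},$$
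where $g(k)=6-2\cos k_1-2\cos k_2\in[2,10]$. It is invertible unless $k=0$.

Consider the Hamiltonian $H_\Lambda=-\frac w2A-\Lambda(I-\Pi)$. Its blocks are $\varepsilon(k)I+h(k_3)$, with
$$\varepsilon(k)=-w(\cos k_1+\cos k_2),\qquad h(k_3)=-\tfrac w2A_3(k_3)-\Lambda(I-\Pi).$$
By symmetry, its density $\rho_\Lambda$ takes one value on the planes $r=0$ and another on the planes $r=\pm1$. Let $v_0(\Lambda)$ and $v_1(\Lambda)$ be the corresponding values of $\mathcal V(\rho_\Lambda)$. They are continuous in $\Lambda$. The nonzero eigenvalue of $L(0)$ is $3w$, so
$$|v_0-v_1|\le1/(3w)+\gamma.$$
By the intermediate value theorem, the equation $\Lambda=\Lambda_0+v_0(\Lambda)-v_1(\Lambda)$ has a solution within this distance of $\Lambda_0$. For that $\Lambda$, put $V^*=\mathcal V(\rho_\Lambda)$. Then $H(V^*)$ equals $H_\Lambda$ up to an additive constant, so $V^*$ solves (1.1). We discard the constant.

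Let $(\eta_a(k_3),u_a(k_3))$, $a=0,1,2$, be the eigenpairs of $h(k_3)$, with $\eta_0$ the largest. Then
$$\eta_0=o(1),\qquad u_0u_0^*=\Pi+o(1),\qquad \eta_1,\eta_2=-\Lambda+O(1).$$
There are $5/2$ electrons per cell. The shift by $(\pi,\pi,0)$ preserves $\mathcal B_N$ and reverses the sign of $\varepsilon$, so $f(\varepsilon(k))$ has average $1/2$. Also, $|f'|$ is bounded below on bounded intervals. It follows that
$$\mu=o(1),\qquad \rho^*=(1,\tfrac12,1)+o(1),\qquad B\Pi=-\theta_0\Pi+o(1).$$

By (2.1), the block of $S_0$ at momentum $q$ is
$$S(q)=\frac1{|\mathcal B_N|}\sum_{k\in\mathcal B_N}\sum_{a,b}\omega\Big(\varepsilon(k)+\eta_a(k_3)-\mu,\ \varepsilon(k+q)+\eta_b(k_3+q_3)-\mu\Big)\,y_{ab}y_{ab}^*,\tag{4.2}$$
where $y_{ab}=\overline{u_a(k_3)}\circ u_b(k_3+q_3)$. We use this formula to define $S(q)$ for all real $q$. Unless $a=b=0$, the coefficient $\omega$ in (4.2) is $o(1)$. Therefore
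$$S(q)=s(q)\Pi+o(1),\qquad s(q)=\frac1{|\mathcal B_N|}\sum_{k}\omega\big(\varepsilon(k),\varepsilon(k+q)\big).\tag{4.3}$$
Here $s_-\le s(q)\le\beta/4$, with $s_-=|f'(2w)|>0$.

The correction (2.2) affects only the block at $q=0$. By (4.3), it reduces that block to $s(0)\Pi-s(0)\Pi+o(1)=o(1)$.

### 4.3 Choice of the Mesh and the Temperature

The matrix $A_3(\pi)$ has eigenvectors $(1,0,-1)$, $(1,2,1)$ and $(1,-1,1)$, with eigenvalues $1$, $1$ and $-2$. The squared components of $e_0$ in the normalized eigenbasis are $0$, $2/3$ and $1/3$.

At $Q=(\pi,\pi,\pi)$, the eigenvalues of $L(Q)$ are thus $9w$, $9w$ and $12w$. Define
$$\varphi(\zeta)=e_0^T(I+\zeta K(Q))^{-1}(K(Q)-\theta_0I)e_0=\frac23\,\frac{1-9w\theta_0}{9w+\zeta}+\frac13\,\frac{1-12w\theta_0}{12w+\zeta}.$$
When $w\theta_0=11/108$, this simplifies to
$$\varphi(\zeta)=-\frac{\zeta}{54(9w+\zeta)(12w+\zeta)}.$$
We can therefore fix $w$ slightly below $11/(108\theta_0)$ so that
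$$w\theta_0<\tfrac{11}{108},\qquad \varphi(t_0/2)<0.\tag{4.4}$$

Since $\varepsilon(k+Q)=-\varepsilon(k)$, the number $s(Q)$ is a Riemann sum for the mean of $\tanh(\beta\varepsilon/2)/(2\varepsilon)$ over the torus. The function $1/|\varepsilon|$ is not integrable, so this mean tends to infinity with $\beta$ by monotone convergence. Fix $\beta$, and then $N_0$, so that
$$s(Q)\,\varphi(t_0/2)\le-3\qquad\text{for all }N\ge N_0.\tag{4.5}$$

### 4.4 Stability and Conditioning

**Lemma 4.2.** If $\Lambda_0$ is large enough, assertions 1 and 2 of Theorem 4.1 hold. The bounds in assertion 2 also hold for the matrices
$$M(q)=(L(q)+tI)^{-1}T(q),\qquad T(q)=L(q)+S(q)+L(q)BS(q),$$
at every real $q$.

*Proof.* For $g>2$, Cramer's rule gives
$$e_0^T(gI-A_3(q_3))^{-1}e_0=\frac{g^2-1}{g^3-3g-2\cos q_3}\ge\frac{2/3}{g-1}+\frac{1/3}{g+2}.\tag{4.6}$$
The last expression is decreasing and equals $11/108$ at $g=10$. By (4.4), there is a fixed $\nu>0$ such that
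$$e_0^T(L(q)+\nu I)^{-1}e_0\ge\theta_0\qquad\text{for all }q.$$
For $q\ne0$ we have $K(q)\succeq(L(q)+\nu I)^{-1}$. Omitting the argument $q$, we obtain
$$S^{1/2}JS^{1/2}\succeq S^{1/2}\big((L+\nu I)^{-1}+B\big)S^{1/2}=s\big(e_0^T(L+\nu I)^{-1}e_0-\theta_0\big)\Pi+o(1).$$
For large $\Lambda_0$, the right side is bounded below by $-I/2$. In the block at $q=0$, the matrix $J$ is bounded and the corrected $S$ is $o(1)$. This proves assertion 1. It also gives assertion 2 in the zero block, where $D$ has eigenvalues $1$ and $1+t/(3w)$.

For $q\ne0$ in $\mathcal B_N$, the block of $M$ is $M(q)$. By (4.3), $T=L+s(I-\theta_0L)\Pi+o(1)$. Hence, with $g=g(q)$,
$$\det T=\det L+s\big(w^2(g^2-1)-\theta_0\det L\big)+o(1).$$
Inequality (4.6), extended to $g=2$ by continuity after clearing denominators, gives $0\le\det L\le\frac{108}{11}w^3(g^2-1)$. Consequently,
$$\det T(q)\ge3s_-w^2\big(1-\tfrac{108}{11}w\theta_0\big)+o(1).$$
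Since $T(q)$ is uniformly bounded, so is $T(q)^{-1}$ for large $\Lambda_0$. The bounds on $M(q)$ follow from $0\preceq L(q)\preceq12wI$. ∎

### 4.5 A Path from Positive to Negative Spectrum

We follow the blocks along the path $q=(\xi,\xi,\pi)$, and write $G(\xi)=M(\xi,\xi,\pi)$.

**Lemma 4.3.** If $\Lambda_0$ is large enough, the following hold for all $N\ge N_0$ and $t\ge t_0$.

(a) $G$ is even, $2\pi$-periodic and real on $\mathbb R$. It is analytic on a strip $|\mathrm{Im}\,\xi|\le\sigma$, where $\|G\|\le C_2$. On $\mathbb R$, $\|G^{-1}\|\le C_1$. The positive constants $\sigma$, $C_1$ and $C_2$ are independent of $N$.

(b) $G(\pi)$ has a negative eigenvalue.

(c) All eigenvalues of $G(0)$ are real and positive.

*Proof.* (a) The substitution $(k_1,k_2)\mapsto(-k_1,-k_2)$ in (4.2) shows evenness. The substitution $k_3\mapsto-k_3$ shows reality, because $h(-k_3)=\overline{h(k_3)}$ and $\pi\equiv-\pi$.

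In (4.2), $\xi$ enters only through $\varepsilon(k+q)$, whose imaginary part is at most $2w\sinh\sigma$ in absolute value. The function $f'$ is analytic and bounded by $\beta/2$ on $|\mathrm{Im}\,x|\le\pi/(2\beta)$. Hence $S(\xi,\xi,\pi)$ is analytic and uniformly bounded for a fixed small $\sigma$.

The matrix $L(\xi,\xi,\pi)$ is normal, with eigenvalues $w(5-4\cos\xi)$ and $w(8-4\cos\xi)$. Their real parts are positive if $\cosh\sigma<5/4$. This gives the bound $C_2$, and Lemma 4.2 gives $C_1$.

(b) Apply Lemma 2.3 to the block at $Q$, with $\zeta=t_0/2$. By (4.3) and (4.5), the determinant in (2.6) is
$$1+(1-\zeta/t)\,s(Q)\varphi(\zeta)+o(1)\le-\tfrac12+o(1),$$
uniformly for $t\ge t_0$.

(c) At $q=(0,0,\pi)$, the eigenvalues of $K(q)$ are $k_1,k_1,k_2$, where $k_1=1/w$ and $k_2=1/(4w)$. By (4.4), both exceed $\theta_0$. With $u=1/t$, we have, uniformly for $t\ge t_0$,
$$tG(0)=(uI+K)^{-1}\big(I+s(K-\theta_0I)\Pi\big)+o(1).\tag{4.7}$$
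Consider the leading matrix. The odd vector $(1,0,-1)$ is an eigenvector, with eigenvalue $1/(u+k_1)$. In the eigenbasis of $K$ on the even subspace, the matrix is $\mathrm{Diag}(1/(u+k_i))$ plus a rank-one matrix. The diagonal entries of the rank-one term are
$$s\,m_i\,\frac{k_i-\theta_0}{u+k_i}>0,\qquad (m_1,m_2)=(\tfrac23,\tfrac13).$$
A diagonal similarity makes this term symmetric and positive semidefinite, with nonzero entries. Strict interlacing then gives two eigenvalues with
$$\frac1{u+k_1}<\lambda_1<\frac1{u+k_2}<\lambda_2.$$

Thus the leading matrix has three distinct positive eigenvalues for all $(u,s)$ in the compact set $[0,1/t_0]\times[s_-,\beta/4]$. This property is open among real matrices, so it holds for $tG(0)$ when $\Lambda_0$ is large. ∎

We now fix $\Lambda_0$. Since $Q\in\mathcal B_N$, part (b) proves assertion 3 of Theorem 4.1.

## 5 Lower Bounds for Accelerated Mixing

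### 5.1 Polynomial Stagnation

The continuous family $G(\xi)$ has a loop of eigenvalues around the origin, but a finite crystal samples this loop at only $O(N)$ points. The next lemma shows that the samples still obstruct every polynomial of degree up to a fixed multiple of $N$.

**Lemma 5.1.** Let $G$ be a family of $3\times3$ matrices satisfying (a)–(c) of Lemma 4.3. Let $N$ be divisible by 4, and put $\xi_j=2\pi j/N$. There exist $\kappa=\kappa(\sigma,C_1,C_2)>0$ and vectors $v_0,\dots,v_{N/2}\in\mathbb R^3$ such that
$$\sum_j\|v_j\|^2=1,\qquad \sum_j\|P(G(\xi_j))v_j\|^2\ge\tfrac19$$
for every polynomial $P$ with $P(0)=1$ and $\deg P\le\kappa N$.

*Proof.* **The loop.** The eigenvalues of a continuous matrix function on an interval can be labeled continuously [11, Chapter II, Theorem 5.2]. So there is a continuous eigenvalue $\lambda(\xi)$ on $[0,\pi]$ with
$$\lambda(\pi)<0,\qquad \lambda(0)>0,\qquad |\lambda(\xi)|\ge1/C_1.$$
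Its complex conjugate is also an eigenvalue. The argument of $\lambda$ changes by an odd multiple of $\pi$. The two arcs therefore form a closed curve with odd winding number about the origin. In particular, the disc $|\lambda|<1/C_1$ lies in a bounded component of the complement of this curve.

Let $P(0)=1$ and $d=\deg P$. Put $Y(\xi)=P(G(\xi))$ and $W=\max_{\xi\in\mathbb R}\|Y(\xi)\|$. Then $|P|\le W$ on the curve. By the maximum principle, the same bound holds on the disc, and so $W\ge1$. Cauchy's estimates bound the $l$th coefficient of $P$ by $WC_1^l$. Hence
$$\|Y(\xi)\|\le WC_3^{\,d}\quad\text{for }|\mathrm{Im}\,\xi|\le\sigma,\qquad C_3=1+C_1C_2.\tag{5.1}$$

**Sampling.** Suppose that $1\le d\le\kappa N$, so that $N\ge1/\kappa$. Let $Y_m$ be the Fourier series of $Y$ truncated at degree $m=\lfloor N/100\rfloor$. By (5.1), for real $\xi$,
$$\|Y(\xi)-Y_m(\xi)\|\le\frac{2WC_3^{\,d}e^{-\sigma m}}{e^\sigma-1}\le\frac W{20},$$
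provided that $\kappa$ is small enough in terms of $\sigma$ and $C_3$. Bernstein's inequality gives $\|Y_m'\|\le\frac{21}{20}mW$.

Let $b_j$ be the first coordinate vector of $\mathbb R^3$ if $j\equiv0\pmod4$, the second if $j\equiv2\pmod4$, and the third if $j$ is odd. At a point where $\|Y\|=W$, some coordinate vector $b$ satisfies $\|Yb\|\ge W/\sqrt3$. Within distance $4\pi/N$ of that point there is a $\xi_j$ with $b_j=b$. Therefore
$$\|Y(\xi_j)b_j\|\ge W\Big(\frac1{\sqrt3}-\frac2{20}-\frac{4\pi}{100}\cdot\frac{21}{20}\Big)>\frac13.$$
Both $Y(\xi_j)$ and $b_j$ are invariant under $j\mapsto-j$ and $j\mapsto j+N$. We conclude that
$$\max_{0\le j\le N/2}\|P(G(\xi_j))b_j\|^2\ge\tfrac19.\tag{5.2}$$
This also holds trivially for $d=0$.

**One vector for all polynomials.** Consider the real vectors that dominate $\big(\|P(G(\xi_j))b_j\|^2\big)_j$ entrywise for some admissible $P$. They form a convex set. By (5.2), this set is disjoint from the open set of vectors whose entries are all less than $1/9$. A separating hyperplane gives weights $\pi_j\ge0$ with $\sum_j\pi_j=1$ and
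$$\sum_j\pi_j\|P(G(\xi_j))b_j\|^2\ge\tfrac19$$
for every admissible $P$. Take $v_j=\sqrt{\pi_j}\,b_j$. ∎

*Proof of Theorem 4.1, assertion 4.* Index the cells by $(x_1,x_2,l)$, where $x_3=3l+r$. For $0\le j\le N/2$, let $\phi_j$ be the normalization of $(-1)^l\cos(\xi_j(x_1+x_2))$. These functions are orthonormal. Since $G$ is even,
$$M(\phi_j\otimes v)=\phi_j\otimes G(\xi_j)v.$$
The vector $z=\sum_j\phi_j\otimes v_j$ has the required property by Lemma 5.1. ∎

### 5.2 Consequences for Anderson, Pulay and Broyden Mixing

Let $R(V)=(I+tK)^{-1}(V-\mathcal V(F(V)))$ be the preconditioned residual. Consider any scheme of the form
$$V^i=V^0-\sum_{l<i}c_{il}R(V^l),\tag{5.3}$$
where the coefficients may depend arbitrarily on the history. This class contains damping with variable step sizes. It contains Anderson and Pulay mixing of any depth and with any least-squares metric. It also contains Broyden's methods whose initial Jacobian is a multiple of $I+tK$.

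**Corollary 5.2.** Take the problem and the vector $z$ of Theorem 4.1, with $t\ge t_0$, and start from $V^0=V^*+\epsilon z$.

1. If $R$ is replaced by its linearization at $V^*$, every scheme (5.3) satisfies $\|V^i-V^*\|\ge\epsilon/3$ for all $i\le\kappa N$.
2. For every $C_0$ there is an $\epsilon_0>0$, which may depend on $N$ and $t$, with the following property. If $0<\epsilon<\epsilon_0$ and $|c_{il}|\le C_0$, the nonlinear scheme satisfies $\|V^i-V^*\|\ge\epsilon/4$ for all $i\le\kappa N$.

*Proof.* Given the coefficients, define $P_0=1$ and $P_i(\lambda)=1-\lambda\sum_{l<i}c_{il}P_l(\lambda)$. Then $P_i(0)=1$ and $\deg P_i\le i$. In the linear case, $V^i-V^*=\epsilon P_i(M)z$.

In the nonlinear case, $R(V^*+v)=Mv+O(\|v\|^2)$. Induction gives $V^i-V^*=\epsilon P_i(M)z+O(\epsilon^2)$ for $i\le\kappa N$, uniformly over coefficients bounded by $C_0$. Both claims now follow from assertion 4 of Theorem 4.1. ∎

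**Remark 5.3.** Without a preconditioner, $O(N)$ steps suffice for the same initial error in the linearized equation. The spectrum of $I+JS$ lies in $[1/2,\,O(N^2)]$. On the blocks with $q\ne0$, this matrix is self-adjoint in the inner product defined by $S$. That inner product is equivalent to the Euclidean one uniformly in $N$, because the coefficients $\omega_{ab}$ are bounded above and below independently of $N$. Chebyshev iteration therefore reduces the error by any fixed factor in $O(N)$ steps. On this crystal, Kerker preconditioning does not improve the order of the iteration count.

## 6 Conclusion

For simple mixing, the gap condition of [1] can be replaced by stability. For the two approximate Newton methods it cannot, and the constants in their zero-temperature gap conditions are optimal. The crystal of Section 4 shows that uniform stability and uniform conditioning together still do not give Kerker mixing a size-independent rate, even with acceleration. In particular, the convergence theorem of [6] for the model without exchange has no counterpart for all stable solutions of the discretized KS equation. Table 1 collects the results.

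**Table 1.** Behavior of Kerker mixing near a solution.

| Setting | Parameter | Result |
|---|---|---|
| $\delta>\theta$, or $4/\beta>\theta$ at positive temperature | every $t>0$ | Local convergence for $\alpha\le\min\{1,2t(\delta-\theta)\}$ |
| Stable zero-temperature example with $\delta>c\theta$, for any $c<1$ | every $t\ge t_0$ | Unstable for every $\alpha>0$ |
| Uniformly stable crystal on $N^3$ points, with $M$ and $M^{-1}$ bounded | every $t\ge t_0$ | $\Omega(N)$ worst-case steps for every linearized scheme (5.3) |

Both examples are lattice problems whose parameters depend on $t_0$. Their solutions are proved to be local minimizers, and we make no claim that they are global ones. The crystal needs a narrow range of mesh sizes and a very low temperature, so it does not indicate how often the obstruction occurs in real materials. Our lower bounds also do not cover the variable-coefficient preconditioners of [3, 7, 8].
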